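\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cL}{\mathcal{L}}
\begin{document}

\title{A Short Proof of Strong Secrecy for General Multiple-Access Wiretap Channels, with a Corrected Sum Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the achievable region that Athanasakos and Kalouptsidis stated for the general multiple access wiretap channel (MAC-WT), with independent inputs and leakage measured in variational distance. Their statement is false for some non-ergodic channels, as two finite-alphabet examples show. We correct its sum-rate bound and prove the corrected theorem for all channels with transition densities. Reliability and secrecy both follow from one conditional mean and Jensen's inequality. The corrected region contains every rate pair that the lemmas of the original paper yield. The original region is recovered when the normalized information densities concentrate.
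\end{abstract}

\section{Introduction}

In a MAC-WT, two separate senders address one receiver while an eavesdropper observes a second channel output. The single-sender problem goes back to Wyner \cite{Wyner} and to Csisz\'ar and K\"orner \cite{CK}. Hayashi \cite{Hayashi} and Bloch and Laneman \cite{BL} treated general wiretap channels through channel resolvability \cite{HV}: local randomness makes the eavesdropper's output distribution nearly the same for all messages.

For two senders, resolvability was developed by Steinberg \cite{Steinberg} and applied to the discrete memoryless MAC-WT by Yassaee and Aref \cite{YA}. Athanasakos and Kalouptsidis \cite{AK} stated an information-spectrum version for general channels. They obtain reliability from a Feinstein-type lemma, and they bound the leakage by four tail probabilities whose decay is left to the arguments of \cite{Steinberg}. Other routes to multi-user resolvability are known. For discrete memoryless channels, Frey, Bjelakovi\'c and Sta\'nczak \cite{Frey} use concentration inequalities and time sharing. Helal, Bloch and Nosratinia \cite{Helal}, who allow cribbing, apply Jensen's inequality to the relative entropy and then separate typical from atypical sequences. Sen \cite{Sen} obtains a one-shot region, also for quantum channels, by smoothing, telescoping and second moments.

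In this paper we give a proof that needs no thresholds, typical sets, truncation or second moments, and that quotes no coding or resolvability theorem. It computes one conditional mean, which has four terms. The receiver decodes when the last term dominates, and the eavesdropper learns almost nothing when the first dominates. The underlying devices are not ours. Bounding the posterior probability of the sent codeword by Jensen's inequality is the technique of Yassaee, Aref and Gohari \cite{YAG}, and bounding the expected fidelity in the same way, for soft covering and wiretap coding, is due to Yassaee \cite{Yassaee}. These two papers are the closest in method, and a similar grouping of terms appears in \cite{Helal}. Here both halves of the general MAC-WT theorem are reduced to a single such estimate.

The theorem of \cite{AK} cannot be proved as printed, because it is false. Its last step, a Fourier--Motzkin elimination, omits sum-rate constraints that are redundant for memoryless channels with i.i.d.\ inputs but not in general. We prove the theorem with these constraints restored, for the same channels and under the same criteria. We then recover the printed region under a concentration hypothesis, and show that without it the region can contain rate pairs that no code achieves.

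Section II fixes the model, and Section III contains the theorem and its entire proof. Section IV, on which that proof does not depend, examines the printed region. Section V concludes.

\textit{Notation:} Bold letters denote blocks of length $n$, and $k\in\{1,2\}$ indexes the users. Logarithms are natural. The variational distance is $V(P,Q)=2\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$, which is the $L^1$ distance between densities.

\section{Channel model and wiretap codes}

The input alphabets $\mathcal X_1,\mathcal X_2$ and the output alphabets $\mathcal Y,\mathcal Z$ are arbitrary measurable spaces. For every $n$, the receiver's output $\bY$ and the eavesdropper's output $\bZ$ have jointly measurable transition densities $p(\mathbf y|\bx_1,\bx_2)$ and $p(\mathbf z|\bx_1,\bx_2)$ with respect to $\sigma$-finite measures. Such densities are also presupposed in \cite{AK}. Nothing relates different letters or different block lengths.

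A code $\mathcal C_n$ of rates $R_1,R_2\ge0$ has the following parts:
\begin{itemize}
\item private messages $M_k$, taking $K_k=\lceil e^{nR_k}\rceil$ values;
\item auxiliary messages $M_k'$, taking any finite number $K_k'$ of values;
\item encoders that map $(M_k,M_k')$ into $\mathcal X_k^n$;
\item a decoder that estimates all four messages from $\bY$.
\end{itemize}
The four messages are independent and uniform. Let $P_e(\mathcal C_n)$ be the probability that at least one of them is decoded wrongly. With $M=(M_1,M_2)$, the leakage of the code is
\[
\cL(\mathcal C_n)=V(P_{M\bZ},P_MP_{\bZ}).
\]
The pair $(R_1,R_2)$ is \emph{achievable} if some sequence of codes of these rates has $P_e(\mathcal C_n)\to0$ and $\cL(\mathcal C_n)\to0$.

\section{Achievability for the general MAC-WT}

\subsection{Information-spectrum quantities}

For each $n$ fix independent inputs $\bX_1,\bX_2$ with arbitrary laws on $\mathcal X_1^n,\mathcal X_2^n$. Let $\bU$ stand for either output. Averaging $p(\bu|\bx_1,\bx_2)$ over the second input, the first input, or both gives $p(\bu|\bx_1)$, $p(\bu|\bx_2)$ and $p(\bu)$. At $(\bX_1,\bX_2,\bU)$ all four densities are almost surely positive and finite. The information densities are
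\begin{align*}
i(\bX_k;\bU)&=\log\frac{p(\bU|\bX_k)}{p(\bU)},\\
i(\bX_1\bX_2;\bU)&=\log\frac{p(\bU|\bX_1,\bX_2)}{p(\bU)},\\
i(\bX_1;\bU|\bX_2)&=\log\frac{p(\bU|\bX_1,\bX_2)}{p(\bU|\bX_2)},
\end{align*}
and symmetrically $i(\bX_2;\bU|\bX_1)$. Following \cite{Han}, define for random variables $\xi_n$
\begin{align*}
\underline{I}[\xi_n]&=\sup\{r: P(\xi_n<nr)\to0\},\\
\overline{I}[\xi_n]&=\inf\{r: P(\xi_n>nr)\to0\}.
\end{align*}
These are the limits inferior and superior in probability of $\xi_n/n$. Put
\begin{align*}
a_1&=\underline I[i(\bX_1;\bY|\bX_2)], & b_1&=\overline I[i(\bX_1;\bZ)],\\
a_2&=\underline I[i(\bX_2;\bY|\bX_1)], & b_2&=\overline I[i(\bX_2;\bZ)],\\
a_{12}&=\underline I[i(\bX_1\bX_2;\bY)], & b_{12}&=\overline I[i(\bX_1\bX_2;\bZ)].
\end{align*}
Since $E[e^{-i(\bX_k;\bZ)}]\le1$, Markov's inequality gives $b_k\ge0$. We take $b_1,b_2,b_{12}$ finite throughout, as otherwise the regions below are empty or undefined.

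\begin{theorem}
For any channel of Section II and any independent inputs, every pair $R_1,R_2\ge0$ satisfying
\begin{equation}\label{region}
\begin{gathered}
R_1<a_1-b_1,\qquad R_2<a_2-b_2,\\
R_1+R_2<\min\{a_{12},a_1+a_2\}-\max\{b_{12},b_1+b_2\}
\end{gathered}
\end{equation}
is achievable.
\end{theorem}

\textit{Remark:} The region claimed to be achievable in \cite{AK} is
\begin{equation}\label{printed}
\begin{gathered}
R_1\le a_1-b_1-4\gamma,\qquad R_2\le a_2-b_2-4\gamma,\\
R_1+R_2\le a_{12}-b_{12}-4\gamma,
\end{gathered}
\end{equation}
with $\gamma>0$ arbitrary. Apart from the slack $\gamma$, it differs from \eqref{region} only by the absence of the minimum and the maximum. Section IV shows that neither can be removed.

We first find conditions on the auxiliary rates under which a random code is reliable, then conditions under which it is secret, and finally choose rates that meet both.

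\subsection{Reliability analysis}

\textit{Codebook generation:} Fix $R_1',R_2'\ge0$ and let $K_k'=\lceil e^{nR_k'}\rceil$. For each value of $(M_k,M_k')$ draw a codeword from the law of $\bX_k$, all draws being independent.

\textit{Encoding:} User $k$ sends the codeword of $(M_k,M_k')$.

\textit{Decoding:} The receiver uses the maximum-likelihood rule, with ties broken in a fixed order.

\begin{lemma}\label{rel}
If
\begin{equation}\label{relcond}
\begin{gathered}
R_1+R_1'<a_1,\qquad R_2+R_2'<a_2,\\
R_1+R_2+R_1'+R_2'<a_{12},
\end{gathered}
\end{equation}
then $E[P_e(\mathcal C_n)]\to0$.
\end{lemma}

The proof rests on the next estimate, which will also give secrecy.

\begin{lemma}\label{key}
Draw codewords $\bX_1(j)$, $j\le N_1$, and $\bX_2(l)$, $l\le N_2$, independently from the two input laws. Send a uniformly chosen pair $(\bX_1,\bX_2)=(\bX_1(J),\bX_2(L))$ and let $\bU$ be the output. Given the codebooks, $\bU$ has density
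\[
q(\bu)=\frac1{N_1N_2}\sum_{j,l}p(\bu|\bX_1(j),\bX_2(l)).
\]
Put
\[
s=p(\bU)+\frac{p(\bU|\bX_1)}{N_1}+\frac{p(\bU|\bX_2)}{N_2}+\frac{p(\bU|\bX_1,\bX_2)}{N_1N_2}.
\]
Then for every $t>0$ and every measurable function $f\ge0$ of $(\bX_1,\bX_2,\bU)$,
\[
E\big[(f/q(\bU))^t\big]\ge E\big[(f/s)^t\big].
\]
\end{lemma}

\begin{proof}
Condition on $(J,L,\bX_1,\bX_2,\bU)$. The unsent codewords are still independent and keep their laws. In the sum defining $q(\bU)$, the term $(J,L)$ equals $p(\bU|\bX_1,\bX_2)$. The other $N_2-1$ terms with $j=J$ have mean $p(\bU|\bX_1)$, the other $N_1-1$ terms with $l=L$ have mean $p(\bU|\bX_2)$, and the remaining terms have mean $p(\bU)$. So the conditional mean of $q(\bU)$ is at most $s$. Now apply the conditional Jensen inequality to the convex decreasing function $x\mapsto x^{-t}$.
\end{proof}

The triple $(\bX_1,\bX_2,\bU)$ in Lemma \ref{key} has the same law as in Section III-A, so the two uses of this notation agree.

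\begin{proof}[Proof of Lemma \ref{rel}]
Apply Lemma \ref{key} to the full codebooks, with $\bU=\bY$, $N_k=K_kK_k'$, $t=1$, and $f$ the last term of $s$. Then $f/q(\bY)$ is the posterior probability of the sent index pair, given $\bY$ and the codebooks. Under the same conditioning, the decoder succeeds with probability equal to the largest posterior probability, which is at least $f/q(\bY)$. Hence
\[
1-E[P_e(\mathcal C_n)]\ge E\Big[\frac f{q(\bY)}\Big]\ge E\Big[\frac fs\Big]=E\Big[\frac1{1+\alpha_n}\Big],
\]
where
\begin{align*}
\alpha_n={}&N_1e^{-i(\bX_1;\bY|\bX_2)}+N_2e^{-i(\bX_2;\bY|\bX_1)}\\
&+N_1N_2e^{-i(\bX_1\bX_2;\bY)}.
\end{align*}
Since $N_k\le4e^{n(R_k+R_k')}$, the three conditions \eqref{relcond} make the three terms of $\alpha_n$ tend to zero in probability. Bounded convergence finishes the proof.
\end{proof}

\subsection{Secrecy analysis}

For secrecy we use Lemma \ref{key} on the codewords of a single private message pair.

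\begin{lemma}\label{sec}
If
\begin{equation}\label{seccond}
R_1'>b_1,\qquad R_2'>b_2,\qquad R_1'+R_2'>b_{12},
\end{equation}
then $E[\cL(\mathcal C_n)]\to0$.
\end{lemma}

\begin{proof}
Fix $M=m$, and let $q_m$ be the density of $\bZ$ given $m$ and the codebooks. Write $p$ for $p(\mathbf z)$. Apply Lemma \ref{key} to the two sub-codebooks of $m$, with $\bU=\bZ$, $N_k=K_k'$, $t=1/2$, and $f$ the first term of $s$. The expected fidelity $F=E\int\sqrt{q_mp}$, which is the same for all $m$, satisfies
\[
F=E\sqrt{\frac{p(\bZ)}{q_m(\bZ)}}\ge E\sqrt{\frac{p(\bZ)}{s}}=E\Big[\frac1{\sqrt{1+\beta_n}}\Big],
\]
where
\[
\beta_n=\frac{e^{i(\bX_1;\bZ)}}{K_1'}+\frac{e^{i(\bX_2;\bZ)}}{K_2'}+\frac{e^{i(\bX_1\bX_2;\bZ)}}{K_1'K_2'}.
\]
By \eqref{seccond}, $\beta_n\to0$ in probability. As $F\le1$, bounded convergence gives $F\to1$. Factoring $q_m-p=(\sqrt{q_m}-\sqrt p)(\sqrt{q_m}+\sqrt p)$ and using the Cauchy--Schwarz inequality, we get
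\[
E\|q_m-p\|_1\le\sqrt{(2-2F)(2+2F)}=2\sqrt{1-F^2}.
\]
Finally, $\cL(\mathcal C_n)$ is the average over $m$ of $\|q_m-\bar q\|_1$, where $\bar q$ is the average of the $q_m$. By the triangle inequality this is at most twice the average of $\|q_m-p\|_1$. Thus $E[\cL(\mathcal C_n)]\le4\sqrt{1-F^2}\to0$.
\end{proof}

\begin{proof}[Proof of the Theorem]
By the first line of \eqref{region}, the intervals $(b_k,a_k-R_k)$ are nonempty. As $R_1'$ and $R_2'$ range over them, their sum fills the interval
\[
(b_1+b_2,\ a_1+a_2-R_1-R_2).
\]
This meets $(b_{12},\,a_{12}-R_1-R_2)$ exactly when the larger left endpoint is below the smaller right endpoint, which is the second line of \eqref{region}. So some $R_1',R_2'>0$ satisfy both \eqref{relcond} and \eqref{seccond}. By Lemmas \ref{rel} and \ref{sec}, $E[P_e(\mathcal C_n)+\cL(\mathcal C_n)]\to0$. For each $n$, choose codebooks for which this sum is at most its mean.
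\end{proof}

The same argument shows that \eqref{region} is necessary for \eqref{relcond} and \eqref{seccond} to have a common solution. The hypotheses of \cite[Lemmas 1 and 3]{AK} are these conditions with a slack of $2\gamma$. Hence \eqref{region} contains every rate pair obtainable from those lemmas.

\section{Validity of the printed region}

\subsection{Channels for which it holds}

\begin{corollary}
In the setting of the Theorem, every pair $R_1,R_2\ge0$ satisfying \eqref{printed} is achievable in each of the following cases:
\begin{enumerate}
\item[(a)] $a_{12}\le a_1+a_2$ and $b_{12}\ge b_1+b_2$;
\item[(b)] for some bounded real sequences $c_n,d_n$, both $\frac1ni(\bX_1;\bY|\bX_2)-c_n$ and $\frac1ni(\bX_1;\bZ)-d_n$ tend to zero in probability.
\end{enumerate}
\end{corollary}

Case (b) requires neither stationarity nor absence of memory. By the law of large numbers it includes memoryless channels on arbitrary alphabets, with i.i.d.\ inputs and finite mutual informations. In the discrete memoryless case, the removal of redundant inequalities is well understood; see \cite{CKV}.

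\begin{proof}
In case (a), \eqref{printed} implies \eqref{region}. For (b), set
\[
\Delta_{\bU}=\log\frac{p(\bU|\bX_1,\bX_2)\,p(\bU)}{p(\bU|\bX_1)\,p(\bU|\bX_2)}.
\]
Independence of the inputs gives
\[
E[e^{-\Delta_{\bU}}]\le\int_{p(\bu)>0}\frac{E[p(\bu|\bX_1)]\,E[p(\bu|\bX_2)]}{p(\bu)}\,d\bu=1,
\]
so $\underline I[\Delta_{\bU}]\ge0$ by Markov's inequality. Moreover,
\begin{align*}
i(\bX_2;\bY|\bX_1)&=i(\bX_1\bX_2;\bY)-i(\bX_1;\bY|\bX_2)+\Delta_{\bY},\\
i(\bX_2;\bZ)&=i(\bX_1\bX_2;\bZ)-i(\bX_1;\bZ)-\Delta_{\bZ}.
\end{align*}
If $c_n$ and $d_n$ converge, their limits are $a_1$ and $b_1$. The two identities then give $a_2\ge a_{12}-a_1$ and $b_2\le b_{12}-b_1$, which is (a).

In general, let $\delta_n$ be the infimum of $P_e+\cL$ over codes of length $n$ and rates $R_1,R_2$. Every subsequence of block lengths has a further subsequence along which $c_n$ and $d_n$ converge. Passing to it cannot decrease $a_1,a_2,a_{12}$ or increase $b_1,b_2,b_{12}$, so \eqref{printed} persists. The case just treated applies along that subsequence and gives $\delta_n\to0$ there. Hence $\delta_n\to0$.
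\end{proof}

\subsection{Two counterexamples}

Rates in this subsection are in bits. Each user sends two bits per letter, so $\bX_k=(\bA_k,\bB_k)$ with $\bA_k,\bB_k\in\{0,1\}^n$. A uniform state $S\in\{1,2\}$ is drawn once for the whole block and is unknown to the senders. Consider the channels
\begin{align*}
\text{(I)}\quad&\bY=(S,\bA_1,\bA_2,\bB_S), &&\bZ=\bA_1\oplus\bA_2,\\
\text{(II)}\quad&\bY=(\bA_1\oplus\bA_2,\bB_1,\bB_2), &&\bZ=(S,\bB_S),
\end{align*}
where $S$ is repeated in every letter of an output that contains it. Each is a mixture of two memoryless channels.

Take uniform inputs. In (I), $\frac1ni(\bX_1;\bY|\bX_2)$ equals $2$ if $S=1$ and $1$ if $S=2$. In (II), $\frac1ni(\bX_1;\bZ)$ equals $1$ if $S=1$ and $0$ if $S=2$. The symmetric statements hold for user 2, and the remaining densities are constant. This gives
\[
\begin{array}{c|cccc}
 & a_1=a_2 & a_{12} & b_1=b_2 & b_{12}\\ \hline
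\text{(I)} & 1 & 3 & 0 & 1\\
\text{(II)} & 2 & 3 & 1 & 1
\end{array}
\]
For both channels, \eqref{printed} with $\gamma=1/16$ contains the pair $(3/4,3/4)$, whereas \eqref{region} reads $R_1+R_2<1$. The reduction comes from the minimum in (I) and from the maximum in (II).

\begin{proposition}
On channels (I) and (II), no pair with $R_1+R_2>1$ is achievable. This remains so if the users may apply arbitrary independent stochastic encoders and only the private messages must be decoded.
\end{proposition}

\begin{proof}
Take any such code, with leakage $\cL$ and error probability $\epsilon$ for $M$. We shall find a random variable $T$, an $n$-bit string $D$ and a function $g$ such that
\begin{equation}\label{TD}
P(g(T,D)\ne M)\le4\epsilon,\quad V(P_{MT},P_MP_T)\le2\cL.
\end{equation}
The event that $M=g(T,d)$ for some $d\in\{0,1\}^n$ then has probability at least $1-4\epsilon$ under $P_{MT}$, and at most $2^n/(K_1K_2)$ under $P_MP_T$. Therefore
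\[
4\epsilon+\cL\ge1-\frac{2^n}{K_1K_2}\ge1-2^{n(1-R_1-R_2)},
\]
which proves the claim. It remains to establish \eqref{TD}.

For (I), take $T=\bZ$ and $D=\bA_1$, which together determine $\bA_1$ and $\bA_2$. Given $S=2$, the output $\bY$ is a function of $(\bA_1,\bX_2)$, and the decoder errs with probability at most $2\epsilon$. Since $\bX_2$ is independent of $(M_1,\bA_1)$, fixing it at its best value gives an estimate of $M_1$ from $\bA_1$ alone, with error probability at most $2\epsilon$. In the same way $M_2$ can be estimated from $\bA_2$. The distance in \eqref{TD} is $\cL$ itself.

For (II), take $T=(\bB_1,\bB_2)$ and $D=\bA_1\oplus\bA_2$, and let $g$ be the decoder. Put $v_k=V(P_{M_k\bB_k},P_{M_k}P_{\bB_k})$. The pairs $(M_1,\bB_1)$ and $(M_2,\bB_2)$ are independent, and the eavesdropper sees $S$, so $\cL=(v_1+v_2)/2$. By the same independence and the triangle inequality, $V(P_{MT},P_MP_T)\le v_1+v_2=2\cL$.
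\end{proof}

Thus \eqref{printed} contains unachievable pairs on both channels, and on both the closure of \eqref{region} is the secrecy capacity region.

\section{Conclusion}

One conditional mean, used once at each output, proves reliability and variational-distance secrecy for the general MAC-WT with transition densities and independent inputs. The resulting region is that of \cite{AK} with a corrected sum rate. The correction is unnecessary when the information densities concentrate, and it cannot be avoided for general non-ergodic channels.

\end{document}
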